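\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Sampled Sensitivity Bounds using an Exact Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the sampling theorem of Meyer and Arcak. Given
bounds on the second-order sensitivity of a system over a box of initial states,
this theorem encloses the first-order sensitivity using finitely many samples.
We subtract from each sensitivity entry a multiple of the distance to the sample
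set and observe that the difference is maximized at a sample. This yields the
theorem with its original hypotheses and constant, from the definition of the
derivative and the existence of a maximum. No integral, chain rule or mean value
theorem is used. An example shows that the constant is attained, and that the
interval formula originally proposed for the second-order bounds can fail to
provide the hypothesis of the theorem.
\end{abstract}

\noindent\emph{Keywords:} interval reachability, sensitivity, dispersion, exact penalty.

\section{Introduction}

Interval methods for reachability enclose in a box all the states that a system
can attain at a given time. One family of such methods works with the
sensitivity matrix, which is the derivative of the final state with respect to
the initial state. \citet{mca} showed how to turn bounds on this matrix into a
box containing the reachable set. Simulation gives the matrix at only finitely
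many initial states, so a guarantee is needed for the states in between.

The main theorem of \citet[Theorem~9]{ma} provides this guarantee when bounds on
the second-order sensitivity are known. It enlarges the range of the sampled
values by a margin proportional to the dispersion of the samples. Its proof has
two stages: integration along a segment gives a Lipschitz estimate, and this
estimate is applied to each state and a nearby sample. The second stage is the
classical covering argument of global optimization \citep[Chapter~6]{nied}.
Later analyses of sampling-based reachability, such as \citet{lew} and
\citet{liu}, also combine Lipschitz estimates with coverings. The shortest proof
of the theorem that we know keeps both stages and quotes the mean value theorem
for the first. However, the mean value inequality is itself a special case of
the sampling theorem (Section~\ref{sub comparison}), so this citation carries
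all of the analysis.

In this paper, the two stages are replaced by one observation:
\begin{quote}
\emph{If distance from the samples is penalized at a rate exceeding the slope of
a function, then the penalized function is largest at a sample.}
\end{quote}
Indeed, at any other point, a small step toward the nearest sample saves more in
penalty than it loses in value. The resulting proof has two advantages.
\begin{itemize}
\item It needs only the definition of the derivative and the existence of a
maximum on a compact set.
\item Each bound uses the derivative at a single point. No estimate is
accumulated along a path, so no question of integrability arises.
\end{itemize}
The original proof is already short, and the simplification lies in removing the
results on which it depends.

The device is borrowed from optimization. Exact penalties go back to Eremin and
Zangwill \citep[see][]{burke}, and penalization by the distance to a set is found
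in \citet[Proposition~2.4.3]{clarke}, the closest result to our argument. Clarke
assumes a Lipschitz estimate, which is what we wish to avoid, so his proposition
is not invoked. Maximizing an auxiliary function is also the idea behind Rolle's
theorem, and subtracting a cone is a standard way of showing that viscosity
subsolutions are Lipschitz \citep[Chapter~II]{bardi}. Our contribution is to
apply this device to the whole sample set and obtain the sampling theorem
directly.

Sections~\ref{sec prelim} and~\ref{sec problem} fix the notation and the
hypotheses. Section~\ref{sec bounds} contains the proof and compares it with the
existing ones. Section~\ref{sec example} examines the constant and the main
hypothesis on an example.

\section{Preliminaries}
\label{sec prelim}

Inequalities, absolute values and maxima of vectors and matrices are taken
entrywise, and $[\underline A,\overline A]$ is the set of all $A$ with
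$\underline A\le A\le\overline A$. We use the norm $\|x\|_\infty=\max_k|x_k|$ on
$\R^n$. A scalar function $s$ is differentiable at $z$, with row vector of partial
derivatives $Ds(z)$, if
\begin{equation}
\label{eq derivative}
s(z+v)=s(z)+Ds(z)v+o(\|v\|_\infty)\qquad\text{as }v\to0.
\end{equation}
In particular, $s$ is then continuous at $z$. The only theorem of analysis needed
for the main proof is the extreme value theorem: \emph{a continuous real function
on a non-empty closed and bounded subset of $\R^n$ attains its maximum.}

\section{Problem formulation}
\label{sec problem}

Let $\Phi(t;t_0,x)$ be the solution of
\begin{equation}
\label{eq system}
\dot x=f(t,x),\qquad x\in\R^n,
\end{equation}
that starts from $x$ at time $t_0$. Fix a final time $t_f\ge t_0$ and a box of
initial states $X_0=[\underline x,\overline x]$, whose sides may have zero length.
As in \citet{ma}, the first-order and second-order sensitivities
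$S^x(x)\in\R^{n\times n}$ and $S^{xx}(x)\in\R^{n\times n^2}$ at time $t_f$ have
entries
\begin{equation}
\label{eq sensitivities}
S^x_{ij}(x)=\frac{\partial\Phi_i(t_f;t_0,x)}{\partial x_j},
\qquad
S^{xx}_{i,(j-1)n+k}(x)=\frac{\partial S^x_{ij}(x)}{\partial x_k}.
\end{equation}

\begin{problem}
\label{pb}
From the values of $S^x$ on a non-empty finite set $Y\subseteq X_0$, construct an
interval matrix that contains $S^x(x)$ for every $x\in X_0$.
\end{problem}

We work under the hypothesis of the original theorem, where the differentiability
of $S^x$ is part of the definition of $S^{xx}$.

\begin{assumption}
\label{assum}
The entries of $S^x$ are differentiable at every $x\in X_0$, and matrices
$\underline{S^{xx}},\overline{S^{xx}}\in\R^{n\times n^2}$ are given with
$S^{xx}(x)\in[\underline{S^{xx}},\overline{S^{xx}}]$ for every $x\in X_0$.
\end{assumption}

Continuity of $S^{xx}$ is not required. We write
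\begin{equation}
\label{eq L}
K=\max\bigl(|\underline{S^{xx}}|,|\overline{S^{xx}}|\bigr),
\qquad
L_{ij}=\sum_{k=1}^nK_{i,(j-1)n+k}.
\end{equation}

\section{Sensitivity bounds}
\label{sec bounds}

\subsection{Penalizing the distance to the samples}

\begin{definition}
The distance to a non-empty finite set $Y\subseteq X_0$ and the dispersion of $Y$
are
\[
\rho(x)=\min_{y\in Y}\|x-y\|_\infty,
\qquad
d(Y)=\sup_{x\in X_0}\rho(x).
\]
\end{definition}

The function $\rho$ is continuous, being the minimum of finitely many continuous
functions. Problem~\ref{pb} is solved by the following result.

\begin{theorem}[{\citealp[Theorem~9]{ma}}]
\label{th main}
Let Assumption~\ref{assum} hold, let $Y\subseteq X_0$ be finite and non-empty, and
set $M_{ij}=L_{ij}\,d(Y)$. Then for all $x\in X_0$ and $i,j\in\{1,\dots,n\}$,
\begin{equation}
\label{eq main}
\min_{y\in Y}S^x_{ij}(y)-M_{ij}
\;\le\;S^x_{ij}(x)\;\le\;
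\max_{y\in Y}S^x_{ij}(y)+M_{ij}.
\end{equation}
\end{theorem}

\begin{proof}
Let $s$ be either $S^x_{ij}$ or $-S^x_{ij}$, take $c>L_{ij}$, and let $z$ maximize
the continuous function $\psi=s-c\rho$ over $X_0$.

Suppose that $z\notin Y$. Let $y$ be a nearest sample and $u=(y-z)/\rho(z)$. Since
$\|u\|_\infty=1$, we have $|Ds(z)u|\le L_{ij}$ by \eqref{eq sensitivities} and
\eqref{eq L}. For $0<h<\rho(z)$, the point $z+hu$ lies in the box $X_0$, at
distance $\rho(z)-h$ from $y$. Hence \eqref{eq derivative} gives
\[
\psi(z+hu)-\psi(z)\;\ge\;(c-L_{ij})h+o(h),
\]
which is positive for small $h$ and contradicts the choice of $z$.

Thus $z\in Y$, and every $x\in X_0$ satisfies
\[
s(x)-c\,d(Y)\;\le\;\psi(x)\;\le\;\psi(z)\;=\;s(z)\;\le\;\max_{Y}s.
\]
Let $c$ decrease to $L_{ij}$. The two choices of $s$ give the two sides of
\eqref{eq main}.
\end{proof}

In Kronecker notation $M=K\bigl(I_n\otimes(\mathbf 1_n\,d(Y))\bigr)$, where
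$\mathbf 1_n$ is the column of $n$ ones. This is exactly the margin of the
original statement.

The convergence result of \citet[Proposition~11]{ma} follows at once. Denote the
left and right members of \eqref{eq main} by $\underline{S^x}_{ij}$ and
$\overline{S^x}_{ij}$.

\begin{proposition}
\label{prop precision}
Under Assumption~\ref{assum}, cut each side of $X_0$ into $a$ equal parts and let
$Y$ consist of the centers of the resulting cells. Then $\underline{S^x}_{ij}$ and
$\overline{S^x}_{ij}$ differ from the minimum and the maximum of $S^x_{ij}$ over
$X_0$, respectively, by at most
$L_{ij}\|\overline x-\underline x\|_\infty/(2a)$.
\end{proposition}

\begin{proof}
Theorem~\ref{th main} and the inclusion $Y\subseteq X_0$ give
$0\le\overline{S^x}_{ij}-\max_{X_0}S^x_{ij}\le M_{ij}$, and the lower bound is
symmetric. Every state is within $\|\overline x-\underline x\|_\infty/(2a)$ of the
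center of its cell, so $d(Y)$ is at most this number.
\end{proof}

\subsection{Comparison to \citet{ma}}
\label{sub comparison}

The original proof starts from the identity
\[
s(x)-s(y)=\int_0^1Ds\bigl(y+\lambda(x-y)\bigr)(x-y)\,d\lambda,
\]
estimates the integrand, and then selects a sample $y$ close to $x$. The identity
rests on the chain rule and the fundamental theorem of calculus. A bounded
derivative need not be Riemann integrable, so under Assumption~\ref{assum} alone
one needs a stronger form of the latter theorem, such as Lebesgue's.

A familiar shortcut replaces the integral by $Ds(\xi)(x-y)$ for some $\xi$ on the
segment. If the mean value theorem is granted, this takes fewer lines than our
proof, but it quotes a result at least as strong as the one-dimensional case of
what is to be shown. To see this, let $\varphi:\R\to\R$ be differentiable with
$|\varphi'|\le\kappa$ on $[\alpha,\beta]$, and let $P$ be an antiderivative of
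$\varphi$. Consider
\[
\dot x_1=0,\quad \dot x_2=P(x_1),\qquad
[t_0,t_f]=[0,1],\quad X_0=[\alpha,\beta]\times\{0\},\quad Y=\{(\alpha,0)\}.
\]
Then $S^x_{21}(x)=\varphi(x_1)$ and we may take $L_{21}=\kappa$, so that
\eqref{eq main} at $x=(\beta,0)$ is the mean value inequality
$|\varphi(\beta)-\varphi(\alpha)|\le\kappa(\beta-\alpha)$. Every proof of
Theorem~\ref{th main} must therefore establish or import this inequality.

Written out in the usual way, the shortcut passes from the extreme value theorem
to the vanishing of the derivative at an interior extremum, and then to the
theorems of Rolle and Lagrange. It next moves to a segment by the chain rule and
ends with the covering argument. Our proof starts from the same extreme value
theorem and reaches \eqref{eq main} with one auxiliary function. Since it only
steps toward a sample, it needs no distinction between interior and boundary
maxima. Table~\ref{table} lists the ingredients of the three proofs.

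\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
 & Original & Mean value shortcut & This paper\\
\hline
Fundamental theorem of calculus & yes & no & no\\
Rolle's and Lagrange's theorems & not directly & yes & no\\
Chain rule along a segment & yes & yes & no\\
Intermediate two-point estimate & yes & yes & no\\
Extreme value theorem & not directly & through Rolle & yes
\end{tabular}
\caption{Ingredients of three proofs of Theorem~\ref{th main}.}
\label{table}
\end{table}

\section{Illustration}
\label{sec example}

This section is independent of the proof above. Consider the forced oscillator
\begin{equation}
\label{eq oscillator}
\dot x_1=x_2,\qquad \dot x_2=-x_1+x_3^2\cos t,\qquad \dot x_3=0,
\end{equation}
with $[t_0,t_f]=[0,2\pi]$ and $X_0=[-1,1]^3$. Its solution has
$\Phi_1(t;0,x)=x_1\cos t+x_2\sin t+\tfrac12x_3^2\,t\sin t$ and
$\Phi_2=\dot\Phi_1$, so that
\[
\Phi(2\pi;0,x)=(x_1,\;x_2+\pi x_3^2,\;x_3),\qquad
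S^x_{23}(x)=2\pi x_3,\qquad S^{xx}_{2,9}(x)=2\pi.
\]
All other entries of $S^{xx}$ vanish, and the exact second-order bounds give
$L_{23}=2\pi$. On the grid of Proposition~\ref{prop precision}, we have $d(Y)=1/a$
and the extreme sampled values of $S^x_{23}$ are $\pm2\pi(1-1/a)$.
Theorem~\ref{th main} thus returns the exact range $[-2\pi,2\pi]$ for every $a$.
In particular, the theorem would be false with $M$ multiplied by any factor
smaller than one.

The same system shows that Assumption~\ref{assum} has to be checked with care.
The second-order sensitivity solves an equation $\dot Z=A(t)Z+B(t)$ with
$Z(t_0)=0$. Given interval matrices $\mathcal A\ni A(t)$ and
$\mathcal B\ni B(t)$, step~2 of Algorithm~1 in \citet{ma} encloses $Z(t_f)$ by the
interval product $E\mathcal B$, where
\[
E=\sum_{m=0}^r\frac{\tau^{m+1}}{(m+1)!}\,\mathcal A^m+\tau C,
\qquad \tau=t_f-t_0.
\]
Here $r$ is any sufficiently large truncation order, and the remainder interval
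$C$ shrinks to zero as $r\to\infty$.

For \eqref{eq oscillator} on the invariant set $\R^2\times[-1,1]$, the Jacobian
lies in
\[
\mathcal A=\begin{pmatrix}0&1&0\\-1&0&[-2,2]\\0&0&0\end{pmatrix}.
\]
The only non-zero second derivative of $f$ in the state is
$\partial^2f_2/\partial x_3^2\in[-2,2]$. The algorithm obtains $\mathcal B$ by
multiplying these second-derivative bounds on the right by
$\mathcal S\otimes\mathcal S$, where $\mathcal S$ is the output of its step~1.
Hence only the second row of $\mathcal B$ is non-zero. Moreover, $\mathcal B$
stays bounded as $r\to\infty$, because the sums defining $\mathcal S$ are
dominated by an exponential series.

Let $Q$ be the upper left $2\times2$ block of $\mathcal A$. The first two columns
of $\mathcal A^m$ consist of $Q^m$ above a zero row, and
\[
\sum_{m\ge0}\frac{(2\pi)^{m+1}}{(m+1)!}\,Q^m=\int_0^{2\pi}e^{Qt}\,dt=0.
\]
The second column of $E$ therefore shrinks to zero, and so does $E\mathcal B$. For
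all large $r$, this interval misses the true value $S^{xx}_{2,9}=2\pi$. This does
not affect Theorem~\ref{th main}, which takes valid second-order bounds as given.

\begin{remark}
The failure comes from factoring $\mathcal B$ out of the sum although $B(t)$
varies in time. For continuous $A$ and $B$, Picard iteration expresses $Z(t_f)$ as
the sum over $m\ge0$ of the integrals of $A(t_1)\cdots A(t_m)B(t_{m+1})$ over the
simplices $t_f\ge t_1\ge\dots\ge t_{m+1}\ge t_0$. The $m$th simplex has volume
$\tau^{m+1}/(m+1)!$ and the integrand lies in the interval matrix
$\mathcal A^m\mathcal B$. A valid enclosure is therefore
\[
Z(t_f)\in\sum_{m\ge0}\frac{\tau^{m+1}}{(m+1)!}\,\bigl(\mathcal A^m\mathcal B\bigr).
\]
Series enclosures of this kind for time-varying systems are developed by
\citet{althoff}.
\end{remark}

\section{Conclusion}

Given valid bounds on the second-order sensitivity, the sampling theorem of Meyer
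and Arcak follows from maximizing a sensitivity entry minus a multiple of the
distance to the samples. The second-order bounds force the maximizer onto a
sample, and the largest value of the penalty gives the margin $M$. The statement
and its constant are unchanged, while the analysis behind them is reduced to the
extreme value theorem and the definition of the derivative.

\end{document}
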